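# Superpolynomial residual decay of normalized projection methods with preassigned steps for properly quasimonotone variational inequalities in $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a variational inequality in $\mathbb R^d$ with a Lipschitz continuous, properly quasimonotone mapping and a solvable dual problem. This class includes monotone and pseudomonotone mappings, and the quasimonotone mappings in the convergence theorem of Liu and Yang. We give a method that combines normalized Tseng directions with coefficients fixed in advance. For fixed $d$ and a given bound on the initial distance to the dual solution set, it finds a point with residual $\varepsilon$ after $O(\log^{8^d}(1/\varepsilon))$ evaluations of the mapping. It needs neither an error bound nor the Lipschitz constant. For cyclically quasimonotone mappings no memory is needed: steps along the current direction, with preassigned random lengths, satisfy the same bound with probability at least $9/10$. The results concern the best point found, and the constants grow very quickly with $d$.

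**Keywords** Variational inequalities · Quasimonotone mapping · Non-monotone step sizes · Normalized gradient method · Complexity

**Mathematics Subject Classification** 47J20 · 65K15 · 90C25 · 90C60

## 1 Introduction

Throughout, $C\subseteq\mathbb R^d$ is nonempty, closed and convex, $P_C$ is the Euclidean projection onto $C$, and $F:\mathbb R^d\to\mathbb R^d$ is continuous. We study the variational inequality

$$\text{find } x^*\in C \text{ such that } \langle F(x^*),y-x^*\rangle\ge0,\quad\forall y\in C. \tag{1}$$

Its dual, or Minty, solution set is

$$S_D=\{u\in C:\ \langle F(y),y-u\rangle\ge0,\ \forall y\in C\}.$$

We measure accuracy by $r(y)=\operatorname{dist}(0,F(y)+\mathcal N_C(y))$, where $\mathcal N_C$ is the normal cone. This residual vanishes exactly at the solutions of (1), and it dominates $\|y-P_C(y-F(y))\|$.

The standard projection methods for (1) are the extragradient method [1] and Tseng's method [2],

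$$y_n=P_C(x_n-\lambda_nF(x_n)),\qquad x_{n+1}=y_n+\lambda_n(F(x_n)-F(y_n)). \tag{2}$$

Liu and Yang [3] asked whether such methods can use non-monotone step sizes on quasimonotone problems. They allowed the steps a summable total increase. They proved weak convergence for Lipschitz, weakly continuous, quasimonotone mappings with $S_D\ne\emptyset$ and finitely many zeros in $C\setminus S_D$.

Their first experiment shows why growing steps are attractive. At the degenerate zero of $F(x)=x^2$, their methods take 30 to 55 iterations, whereas the comparison method takes about 1000. However, a summable increase keeps the steps bounded, and bounded steps need a power of $1/\varepsilon$ iterations in the worst case (Example 4.1). We therefore ask how much non-monotone steps can achieve, and how much they must know about the problem.

The known general rates for projection methods are polynomial. Extragradient methods need $O(\varepsilon^{-2})$ iterations when $S_D\neq\emptyset$ [4], and anchoring gives nearly $O(\varepsilon^{-1})$ for monotone mappings [5]. Linear rates are known under error bounds [6]. For smooth convex minimization, long steps improve the exponent of gradient descent [7, 8]. In unrestricted dimension the silver exponent is sharp for predetermined step sizes [9], and adaptivity improves it slightly [10].

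The closest results with logarithmic complexity assume more structure. Goffin [11] treated normalized steps of geometrically decreasing length under a uniform angle condition. Kelner et al. [12] used a recursive schedule of long and short steps for sums of non-interacting strongly convex functions. Davis, Drusvyatskiy and Jiang [13] proved a local $O(\log^2(1/\varepsilon))$ bound for adaptive gradient descent under fourth-order growth.

We show that in finite dimension neither a growth condition nor an adaptive choice of step lengths is necessary. The data enter only through a normalized version $g(x)$ of the direction in (2). Assume that $F$ is Lipschitz continuous and $S_D\ne\emptyset$.

* If $F$ is properly quasimonotone, a method of the form $x_n=x_0-\sum_{i<n}a_{n,i}\,g(x_i)$, with **preassigned** $a_{n,i}\ge0$, finds a point of residual $\varepsilon$ in polylogarithmically many steps (Theorem 3.1). This covers all solvable Lipschitz monotone problems, including convex–concave saddle problems.
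* If $F$ is cyclically quasimonotone, the **memoryless** method $x_{n+1}=x_n-h_ng(x_n)$, with preassigned random $h_n>0$, does the same with probability at least $9/10$ (Theorem 3.2). This fails for monotone mappings, whatever the $h_n$ (Example 4.2).
* One random sequence $(h_n)$ serves all dimensions. For every quasiconvex $f$ on $\mathbb R^d$ with a Lipschitz gradient and a minimizer, normalized gradient descent with these lengths almost surely satisfies $\min_{i\le n}\|\nabla f(x_i)\|\le\exp(-n^{9^{-d}})$ for all large $n$ (Corollary 3.2).

To our knowledge these are the first superpolynomial rates for preassigned steps that need no error bound or growth condition. They are not practical bounds. Ellipsoid methods have far better complexity, even without monotonicity [14], but they compute each query from a localization set built from the earlier data. Our methods maintain no such set.

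The midpoint operation used below is that of the Lookahead method [15]. Lemma 3.5 adapts the rectifiability argument for self-contracted curves [16, 17].

Section 2 collects definitions and standard facts. Section 3 contains the algorithms and their analysis, and Sect. 4 gives two examples.

## 2 Preliminaries

**Definition 2.1** On a convex set, the mapping $F$ is called

(a) *pseudomonotone* if $\langle F(y),x-y\rangle\ge0$ implies $\langle F(x),x-y\rangle\ge0$;

(b) *quasimonotone* if $\langle F(y),x-y\rangle>0$ implies $\langle F(x),x-y\rangle\ge0$;

(c) *properly quasimonotone* if for all $y_1,\dots,y_m$ and all $z\in\operatorname{conv}\{y_1,\dots,y_m\}$, some $i$ satisfies $\langle F(y_i),z-y_i\rangle\le0$;

(d) *cyclically quasimonotone* if for all $y_1,\dots,y_m$, with $y_{m+1}=y_1$, some $i$ satisfies $\langle F(y_i),y_{i+1}-y_i\rangle\le0$.

Notions (c) and (d) come from [18, 19]. The gradient of a differentiable quasiconvex function $f$ satisfies (d): choose $i$ with $f(y_i)$ largest.

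We use the following conditions.

$(A1)$ $S_D\ne\emptyset$.

$(A2)$ $F$ is Lipschitz continuous on $\mathbb R^d$ with constant $L$.

$(A3)$ $F$ is properly quasimonotone on $C$.

$(A3')$ $F$ is cyclically quasimonotone on $C$.

The next lemma, whose argument goes back to [20], shows that $(A3)$ covers the mappings of [3, Theorem 3.1].

**Lemma 2.1** *Condition $(A3)$ holds if either*

(i) *$F$ is pseudomonotone on $C$; or*

(ii) *$F$ is quasimonotone on $\mathbb R^d$ and has finitely many zeros in $C\setminus S_D$.*

*Proof* Suppose that $y_i\in C$, $z\in\operatorname{conv}\{y_i\}$ and $\langle F(y_i),z-y_i\rangle>0$ for all $i$. In case (i) we get $\langle F(z),z-y_i\rangle>0$ for all $i$, and a convex combination gives $0>0$.

In case (ii), let $z'\in\operatorname{conv}\{y_i\}$ be close to $z$. Then $\langle F(y),z'-y\rangle>0$ for all $y$ close to any $y_i$. Hence $z'\notin S_D$, and $\langle F(z'),z'-y\rangle\ge0$ for these $y$. If $F(z')\neq0$, this forces $\langle F(z'),z'-y_i\rangle>0$ for all $i$, which is again impossible. So all such $z'$ are zeros of $F$, and there are infinitely many of them. □

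**Lemma 2.2** *Let $Y\subseteq C$ be finite and nonempty. Under $(A3)$ there is $z\in\operatorname{conv}Y$ with $\langle F(y),y-z\rangle\ge0$ for all $y\in Y$. Under $(A3')$ there is such a point in $Y$.*

*Proof* Let $H_y=\{z\in\operatorname{conv}Y:\langle F(y),y-z\rangle\ge0\}$. By $(A3)$, $\operatorname{conv}Y'\subseteq\bigcup_{y\in Y'}H_y$ for every $Y'\subseteq Y$. The Knaster–Kuratowski–Mazurkiewicz lemma says that closed sets with this property have a common point.

If every $z\in Y$ admitted $y\in Y$ with $\langle F(y),z-y\rangle>0$, iterating $z\mapsto y$ would produce a cycle that violates $(A3')$. □

**Lemma 2.3** *For all $x,a\in\mathbb R^d$, $\ \|x-P_C(x-2a)\|\le2\|x-P_C(x-a)\|$.*

*Proof* Put $p=x-P_C(x-a)$ and $q=x-P_C(x-2a)$. Then $2(p-a)\in\mathcal N_C(x-p)$ and $q-2a\in\mathcal N_C(x-q)$. Monotonicity of $\mathcal N_C$ gives $\langle2p-q,q-p\rangle\ge0$. Hence $\|q\|^2+2\|p\|^2\le3\|p\|\|q\|$, and the claim follows. □

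## 3 Main results

We first define the direction. Fix $\lambda_0>0$ and $\delta>0$.

**Procedure D** Let $x\in\mathbb R^d$ be given.

(Step 1) If $\operatorname{dist}(x,C)\ge\delta/2$, return $g(x)=(x-P_Cx)/\|x-P_Cx\|$ and $y(x)=x-\frac\delta2g(x)$.

(Step 2) Otherwise let $\lambda$ be the largest of $\lambda_0,\lambda_0/2,\lambda_0/4,\dots$ for which $y=P_C(x-\lambda F(x))$ satisfies $\|x-y\|\le\delta$. Put
$$v=x-y-\lambda(F(x)-F(y)).$$

(Step 3) If $\|x-y\|<\delta/2$ or $\lambda\|F(x)-F(y)\|>\|x-y\|/2$, *stop* the whole method with output $y$. Otherwise return $g(x)=v/\|v\|$ and $y(x)=y$.

The point $x-v$ is Tseng's iterate (2). Step 2 accepts any $\lambda$ with $\lambda\|F(x)\|\le\delta/2$. A call therefore uses at most two values of $F$ and $O(1+\log(1+\lambda_0\|F(x)\|/\delta))$ projections.

Call $x$ *regular* if the procedure does not stop at $x$. For regular $x$ put
$$\ell_x(z)=\langle g(x),x-z\rangle-\delta/4 .$$

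**Lemma 3.1**

(i) *Under $(A2)$, an output $y$ satisfies $r(y)\le(3L+1/\lambda_0)\delta$.*

(ii) *If $x$ is regular and $u\in S_D$, then $\ell_x(u)\ge0$.*

(iii) *Let $X$ be a finite nonempty set of regular points. Under $(A3)$ there is $z$ with $\operatorname{dist}(z,\operatorname{conv}X)\le\delta$ and $\ell_x(z)\ge0$ for all $x\in X$. Under $(A3')$ the same holds with $\operatorname{dist}(z,X)\le\delta$.*

*Proof* We have $v/\lambda\in F(y)+\mathcal N_C(y)$, so $r(y)\le\|x-y\|/\lambda+L\delta$. If $\|x-y\|<\delta/2$, Lemma 2.3 forces $\lambda=\lambda_0$. Under the other stopping test, $\|x-y\|/\lambda\le2L\delta$. This proves (i).

For regular $x$ we have $\|x-y(x)\|\le\delta$ and $\langle g(x),x-y(x)\rangle\ge\delta/4$. In Step 3 this holds because the angle between $v$ and $x-y$ is at most $\pi/6$. Thus $\ell_x(z)\ge0$ whenever $\langle g(x),y(x)-z\rangle\ge0$. The latter inequality holds in two cases:

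* $x$ is handled by Step 1 and $\operatorname{dist}(z,C)\le\operatorname{dist}(x,C)-\delta/2$. Indeed, $\langle g(x),z-P_Cx\rangle\le\operatorname{dist}(z,C)$.
* $x$ is handled by Step 3, $z\in C$ and $\langle F(y(x)),y(x)-z\rangle\ge0$.

This gives (ii). For (iii), apply Lemma 2.2 to the points $y(x)$ produced by Step 3. If there are none, take $z=y(x)$ for a point $x\in X$ nearest to $C$. □

Next we describe the schedule. Let $K=160K_0$, where $K_0=K_0(d)\ge3$ is the integer of Lemma 3.5 below. For Theorem 3.1 any integer $K\ge400$ will do. Fix an integer
$$B\ge B_0(d):=10^6(2K)^d,$$
and define

$$T_0=1,\quad Q_k=BT_k,\quad \eta_k=Q_{k-1}^{-3},\quad N_k=K\eta_k^{-2},\quad T_k=BN_kT_{k-1}. \tag{3}$$

Since $T_k=KB^7T_{k-1}^7\le B^8T_{k-1}^7$, induction gives $T_k\le B^{8^k}$.

The calls of Procedure D are grouped into nested *blocks*, each with a level and a scale. A block of level $0$ is one call. A block of level $k\ge1$ and scale $s$ consists of $B$ consecutive *stages* $j=0,\dots,B-1$. Stage $j$ has scale $s_j=2^{-j}s$ and consists of $N_k$ *sub-blocks* of level $k-1$ and scale $\eta_ks_j$. A block of level $k$ thus contains $T_k$ calls.

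**Algorithm 3.1** (Step 0) Take $x_0\in\mathbb R^d$, $\sigma>0$ and $\delta=2^{-B}\sigma$. Execute one block of level $d$ and scale $\sigma$ from $x_0$. A block of level $k$ and scale $s$ is executed from a point $x$ as follows.

(Step 1) If $k=0$, compute $g(x)$ and put $w=x$. If $k\ge1$, execute the sub-blocks in order, the first from $x$ and each later one from the end point of its predecessor. Let $w$ be the last end point.

(Step 2) Let $\bar g$ be the mean of the $T_k$ directions computed in Step 1. The end point of the block is

$$x'=\frac{x+w}2-\frac{s}{Q_k}\,\bar g. \tag{4}$$

**Remark 3.1** All coefficients are determined by $d$, $B$ and $\sigma$. The last term of (4) gives a long step to every direction, including those found at very small scales. The midpoint damps rotation.

A block of level $k$ is *completed* if no stop occurs in it. A completed block is *flat* if all its directions lie within distance $1/Q_k$ of some linear subspace of dimension $k$. No block of level $0$ is flat, and every completed block of level $d$ is flat.

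When we discuss a completed block of level $k\ge1$, we abbreviate $T=T_{k-1}$, $Q=Q_{k-1}$, $\eta=\eta_k$ and $N=N_k$. Then

$$N\eta^2=K,\qquad \frac1{Q^2T}=B\eta. \tag{5}$$

We write $u_j$ for the starting point of stage $j$. We write $z_j$ for a point given by Lemma 3.1(iii) for the evaluation points of stages $j,\dots,B-1$. The points $z_j$ are used only in the proofs.

Both algorithms will have the following property.

$(P)$ If a sub-block of stage $j$ starts at $p$, then its evaluation points and its end point have the form $p-\sum b_ig_i$. Here the $g_i$ are its directions, $b_i\ge0$ and $\sum b_i\le T\eta s_j$. The next sub-block starts at that end point.

**Lemma 3.2** *Consider a flat block of level $k\geq1$ with property $(P)$, and a stage with $s_j\ge100Q\delta$. Suppose that a sub-block of this stage is not flat and starts at a point $p$ with $D:=\|p-z_j\|\ge s_j/10$. Then it has an evaluation point $x$ with $\ell_x(z_j)\ge D/(2Q)$.*

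*Proof* Let $V$ be a subspace that witnesses flatness of the block. By $(P)$, every evaluation point $q$ of stages $j,\dots,B-1$ satisfies
$$\operatorname{dist}(q-u_j,V)\le 2NT\eta s_j/Q_k\le s_j/1000 .$$
Hence $\operatorname{dist}(p-z_j,V)\le\delta+s_j/500\le D/10$, and so $\|P_V(p-z_j)\|\ge0.9D$.

Let $e$ be the unit vector along $P_V(p-z_j)$. Since the sub-block is not flat, one of its directions $g=g(x)$ is farther than $1/Q$ from $V\cap e^\perp$. As $\operatorname{dist}(g,V)\le1/Q_k\le1/(10Q)$, we get $|\langle g,e\rangle|\ge0.9/Q$. Also $\|x-p\|\le T\eta s_j\le0.1D/Q$. Therefore
$$|\langle g,x-z_j\rangle|\ge(0.81-0.01-0.1)\,D/Q=0.7D/Q .$$
The inner product is positive because $\ell_x(z_j)\ge0$. Subtracting $\delta/4\le D/(40Q)$ gives the claim. □

**Lemma 3.3** *Consider a completed block of Algorithm 3.1 of level $k$ and scale $s$, leading from $x$ to $x'$, with evaluation points $x_i$ and directions $g_i$.*

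(i) *The points $x_i$, $w$ and $x'$ have the form $x-\sum b_ig_i$ with $b_i\ge0$ and $\sum b_i\le T_ks$. In particular $(P)$ holds.*

(ii) *There are numbers $a_i\ge s/(Q_kT_k)$ and $E$ such that*

$$\|x-z\|^2-\|x'-z\|^2=E+2\sum_ia_i\ell_{x_i}(z),\qquad\forall z\in\mathbb R^d. \tag{6}$$

*We call $E$ the gain of the block. Let $E^*$ be the sum of the gains of its sub-blocks, with $E^*=0$ if $k=0$. Then*

$$E\ge\frac{E^*}2+\frac{\|x-w\|^2}4+\frac{s\delta}{2Q_k}-\frac{5s^2}B, \tag{7}$$

$$E\ge\frac{s\delta}{2Q_k}-\omega_ks^2,\qquad\text{where }\omega_k=\frac{5K^k}B. \tag{8}$$

*Proof* We use induction on $k$. For $k\ge1$, the coefficients accumulated in Step 1 sum to at most $2NT\eta s\le T_ks/2$. For $k=0$ they vanish. Step 2 adds $s/Q_k\le T_ks/2$. This proves (i).

Summing (6) over the sub-blocks gives
$$\|x-z\|^2-\|w-z\|^2=E^*+2\sum a_i^*\ell_{x_i}(z),\qquad a_i^*\ge0 .$$
For $b=(x+w)/2$ it follows that
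$$\|x-z\|^2-\|b-z\|^2=\frac{E^*}2+\frac{\|x-w\|^2}4+\sum a_i^*\ell_{x_i}(z).$$
With $c=s/(Q_kT_k)$ we also have
$$\|b-z\|^2-\|x'-z\|^2=2c\sum\ell_{x_i}(z)+\frac{s\delta}{2Q_k}+2c\sum\langle g_i,b-x_i\rangle-c^2\Big\|\sum g_i\Big\|^2 .$$
By (i), $\|b-x_i\|\le2T_ks$, so the last two terms total at least $-4s^2/B-s^2/B$. This gives (6) and (7) with $a_i=a_i^*/2+c$.

For $k=0$, (8) follows from (7). For $k\ge1$ we use
$$E^*\ge-\sum_jN\omega_{k-1}\eta^2s_j^2\ge-\tfrac43\omega_ks^2$$
together with $5/B\le\omega_k/3$. □

The last estimate applies equally to the later stages alone. Since $\omega_k\le5\cdot10^{-6}$,

$$\text{the negative gains of the sub-blocks in stages } j,\dots,B-1\text{ total at least }-10^{-4}s_j^2. \tag{9}$$

The next lemma is the main step.

**Lemma 3.4** *Assume $(A3)$. Every flat block of Algorithm 3.1 of scale $s$ has gain $E\ge s^2/100$.*

*Proof* The statement is vacuous at level $0$. Let $k\ge1$, and assume it at level $k-1$.

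Call stage $j$ *small* if $s_j<100Q\delta$. The last stage is small, because $s_{B-1}\le2^{1-B}\sigma=2\delta$. By (8), the gains in a small stage total at least

$$\frac{N\eta s_j\delta}{2Q}-10^{-4}s_j^2\ge\Big(\frac{KQ}{200}-10^{-4}\Big)s_j^2\ge2s_j^2. \tag{10}$$

If stage $0$ is small, then (7), (9) and (10) prove the claim. Assume from now on that it is not small.

Consider a sub-block, in a stage $j$ that is not small, which starts at distance $D\ge s_j/10$ from $z_j$. There are two possibilities.

(a) It is flat. Then its gain is at least $\eta^2s_j^2/100$.

(b) It is not flat. By Lemma 3.2 and (5), the term $2\sum a_i\ell_{x_i}(z_j)$ in its identity (6) is at least
$$2\cdot\frac{\eta s_j}{QT}\cdot\frac D{2Q}=B\eta^2s_jD .$$

In both cases, by (6) and (8), the sub-block reduces the squared distance to $z_j$ by at least $\eta^2s_j^2/100$.

*First we show that $\|x-z_0\|>s$.* Suppose that stage $j$ is not small and $\|u_j-z_j\|\le s_j$. Since $N\eta^2/100\ge4$, some sub-block of this stage must start within $s_j/10$ of $z_j$.

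By (6) and (9), all later sub-blocks start within $s_j/9$ of $z_j$. By $(P)$, their evaluation points lie within $s_j/8$ of $z_j$. The point $z_{j+1}$ is within $\delta$ of the convex hull of these evaluation points, so
$$\|u_{j+1}-z_{j+1}\|\le s_j/9+s_j/8+\delta\le s_{j+1}.$$
Thus $\|x-z_0\|\le s$ would imply $\|u_J-z_J\|\le s_J$ at the first small stage $J$. But (6) and (10) give $\|u_J-z_J\|^2\ge2s_J^2$. Hence $D_0:=\|x-z_0\|>s$.

*Now we estimate the gain.* If $\|x-w\|\ge s/4$, then (7) and (9) give
$$E\ge s^2/64-10^{-4}s^2\ge s^2/100 .$$

Suppose instead that $\|x-w\|<s/4$. Then
$$\|w-z_0\|\ge\tfrac34D_0,\qquad D_0^2-\|w-z_0\|^2\le D_0s/2 .$$
By the first inequality, (6) and (9), every sub-block starts at distance at least $D_0/2$ from $z_0$. Let $m$ be the number of sub-blocks of type (b) in stage $0$. Summing (6) over all sub-blocks gives
$$mB\eta^2sD_0/2\le D_0s/2+10^{-4}s^2\le D_0s .$$
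Hence $m\le2/(B\eta^2)\le N/2$. At least $N/2$ sub-blocks of stage $0$ are therefore of type (a), and
$$E^*\ge Ks^2/200-10^{-4}s^2\ge s^2 .$$
The claim follows from (7). □

**Theorem 3.1** *Assume $(A1)$, $(A2)$ and $(A3)$. Let $\sigma>10\operatorname{dist}(x_0,S_D)$ and $B\ge B_0(d)$. Then Algorithm 3.1 stops within $B^{8^d}$ calls of Procedure D, and its output $y\in C$ satisfies*

$$r(y)\le(3L+1/\lambda_0)\,\sigma\,2^{-B}. \tag{11}$$

*In particular, residual $\varepsilon$ is attained with at most*
$$2\max\Big\{B_0(d),\Big\lceil\log_2\frac{(3L+1/\lambda_0)\sigma}{\varepsilon}\Big\rceil\Big\}^{8^d}$$
*evaluations of $F$.*

*Proof* Suppose that the algorithm does not stop. Then its block of level $d$ is flat, and Lemma 3.4 gives $E\ge\sigma^2/100$. On the other hand, (6) and Lemma 3.1(ii) give $E\le\|x_0-u\|^2$ for every $u\in S_D$. This contradicts the choice of $\sigma$. The bound (11) is Lemma 3.1(i). □

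**Remark 3.2** Condition $(A3)$ was used only for the computed points $y(x)$. Suppose that $F$ is merely quasimonotone on $\mathbb R^d$, the other hypotheses hold, and the algorithm does not stop. Then some of these points violate Definition 2.1(c) at a point $z$ of their convex hull. By the proof of Lemma 2.1, $F(z)=0$. The computed data thus determine an exact solution in this case.

We now remove the memory when $F$ is cyclically quasimonotone. Number the calls in a block of level $d$ and scale $\sigma$ by $n=0,\dots,T_d-1$. Let $\sigma_k(n)$ be the scale of the block of level $k$ that contains call $n$.

**Algorithm 3.2** (Step 0) Take $x_0\in\mathbb R^d$, $\sigma>0$ and $\delta=2^{-B}\sigma$. Draw independent Bernoulli variables $\xi_{n,k}$, $0\le k<d$, with means $\pi_0=1$ and $\pi_k=1/(20T_k)$ for $k\ge1$. Put

$$h_n=\max_{0\le k<d}\ \xi_{n,k}\,\frac{\sigma_k(n)}{Q_k}. \tag{12}$$

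(Step 1) For $n=0,\dots,T_d-1$, compute $x_{n+1}=x_n-h_ng(x_n)$.

Writing $g_n=g(x_n)$, we have

$$\|x_n-z\|^2-\|x_{n+1}-z\|^2=2h_n\langle g_n,x_n-z\rangle-h_n^2. \tag{13}$$

The following lemma takes over the role of the midpoint in (4).

**Lemma 3.5** *There is an integer $K_0=K_0(d)\ge3$ with the following property. Assume $(A3')$. Let $I$ be a finite interval of integers, and let $x_n$, $n\in I$, be regular points with $x_{n+1}=x_n-h_ng(x_n)$ and $h_n\ge0$. Put*
$$\Delta=\operatorname{diam}\{x_n:n\in I\},\qquad\Sigma=\sum_{n\in I}h_n^2 .$$
*Let $M(\rho)$ be the largest number of disjoint intervals $[a,b]\subseteq I$ with $\|x_a-x_b\|\ge\rho$. Then*
$$\rho^2M(\rho)\le K_0(\Delta^2+\Sigma),\qquad\forall\rho\ge K_0\delta .$$

*Proof* Put $\kappa=(2(d+1))^{-1/2}$, and fix a finite $\kappa/2$-net $\Omega$ of the unit sphere. Put $\Gamma=10|\Omega|/\kappa$, $q=\lceil2\Gamma^2\rceil$ and $K_0=5000(d+1)^2q$. Given $\rho\ge K_0\delta$, let $\omega=\rho/(50(d+1))$, so that $\omega\ge\delta$.

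Let $J\subseteq I$ be an interval with $\sum_{n\in J}h_n^2\le\omega^2$. For $i\le j\le l$ in $J$, apply Lemma 3.1(iii) to $\{x_i,\dots,x_l\}$. By (13), the resulting point $z$ satisfies $\|x_j-z\|\le\|x_i-z\|+\omega$ and $\|x_l-z\|\le\delta+\omega\le2\omega$. Hence

$$\|x_j-x_l\|\le\|x_i-x_l\|+\tau,\qquad\text{where }\tau=5\omega=\kappa^2\rho/5 . \tag{14}$$

Suppose that $J$ contains $q$ disjoint intervals of displacement at least $\rho$. We show that it then contains one of displacement at least $q\rho/\Gamma$.

Start from the first point of $J$ and choose a suitable endpoint from each of the $q$ intervals. This gives points $p_0,\dots,p_q$, in time order, with $\|p_{i+1}-p_i\|\ge\rho/2$. For $l>i$, (14) gives $\rho/2\le2\|p_l-p_i\|+\tau$, so $\|p_l-p_i\|\ge\rho/5$.

For $i<j<l$, square (14) and use $\|p_j-p_i\|\ge\tau$ to get
$$\langle p_j-p_i,p_l-p_i\rangle\ge-\tau\|p_l-p_i\| .$$
Thus, for fixed $i$, the unit vectors along $p_l-p_i$, $l>i$, have pairwise inner products at least $-\kappa^2$. By Carathéodory's theorem, the point of least norm in their convex hull has squared norm at least $1/(d+1)-\kappa^2=\kappa^2$. The unit vector along that point therefore has inner product at least $\kappa$ with each of them. So some $\nu_i\in\Omega$ satisfies
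$$\langle\nu_i,p_l-p_i\rangle\ge\kappa\rho/10,\qquad\forall l>i .$$
At least $q/|\Omega|$ indices $i<q$ share the same $\nu_i$. Telescoping along them gives $\|p_q-p_i\|\ge q\rho/\Gamma$ for the first of these indices, as required.

Now arrange $M(\rho)$ disjoint intervals into consecutive groups of $q$, discarding the remainder. At most $\Sigma/\omega^2$ groups span an interval $J$ with $\sum_Jh_n^2>\omega^2$. Therefore
$$M(\rho)\le q\big(1+\Sigma/\omega^2+M(q\rho/\Gamma)\big).$$
For $\varphi(\rho)=\rho^2M(\rho)$ and $\rho\le\Delta$, this yields
$$\varphi(\rho)\le q\Delta^2+2500(d+1)^2q\,\Sigma+\tfrac12\varphi(q\rho/\Gamma).$$
Since $q/\Gamma>1$ and $\varphi$ vanishes beyond $\Delta$, iteration proves the lemma. □

Call a block of scale $s$ *long* if one of its evaluation points is at distance at least $s/2$ from its starting point.

**Lemma 3.6** *Assume $(A3')$. Consider a block of Algorithm 3.2 of level $k\ge1$ and scale $s\ge2\delta$. Condition on its starting point, and on $\xi_{n,l}=0$ for all its calls $n$ and all $l\ge k$. Then, with probability at least $9/10$, either a stop occurs in the block or both of the following hold:*

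(i) *$\sum h_n^2\le10^{-4}s^2$, the sum being over the block;*

(ii) *if the block is flat, then it is long.*

*Proof* We use induction on $k$. In stage $j$ we have $h_n\le\eta s_j$, so $(P)$ holds. After a stop we put $g_n=0$, so that the sums below are defined.

Let $\mu_k=B^{-1}\prod_{l=1}^kN_l\eta_l$. Since $h_n\ge\sigma_0(n)/B$, the steps of stage $j$ have total length at least $\mu_ks_j$. In this proof, call stage $j$ *small* if $s_j<\mu_k\delta/4$. The last stage is small. Note that $\mu_k\ge KQ^2$ and $\eta\mu_k=K\mu_{k-1}$. A stage that is not small therefore satisfies

$$s_j\ge100Q\delta,\qquad\text{and also }\ \eta s_j\ge40K_0\delta\ \text{ if }k\ge2 . \tag{15}$$

Write $\xi_n=\xi_{n,k-1}$ and $\pi=\pi_{k-1}$, so that $1/20\le\pi T\le1$. Let $I_j$ be the set of calls in stage $j$. We impose three events on each stage.

*(E1)* $\sum_{n\in I_j}h_n^2\le5\cdot10^{-5}s_j^2$.

Bound the square of the maximum in (12) by the sum of the squares. In a block of level $l$ and scale $t$, the terms of levels at most $l$ have expected total at most $c_lt^2$, where $c_0=B^{-2}$ and $c_l=B^{-2}+\frac43Kc_{l-1}$. Thus $c_l\le(2K)^lB^{-2}$, and the expectation of $\sum_{I_j}h_n^2$ is at most $(2K)^ds_j^2/B^2$. By Markov's inequality, (E1) fails with probability at most $0.02/B$.

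*(E2)* $\big\|\sum_{n\in I_j}(\xi_n-\pi)\psi_n\big\|\le B\sqrt N$, where
$$\psi_n=\big(g_n,\ \langle g_n,x_n-u_j\rangle/s_j\big)\,\mathbf 1_{\{\|x_n-u_j\|\le3s_j\}}\in\mathbb R^{d+1}.$$

The vector $\psi_n$ is determined by the variables of the earlier calls, and $\|\psi_n\|^2\le10$. The sum is thus a martingale with second moment at most $10\pi NT\le10N$. So (E2) fails with probability at most $10/B^2$.

*(E3)* If stage $j$ is not small, at most $N/4$ of its sub-blocks are flat but not long.

For $k=1$ no sub-block is flat. Let $k\ge2$. Given the past, a sub-block contains a call with $\xi_n=1$ with probability at most $1/20$. If it contains none, the induction hypothesis applies, by (15). So it is flat but not long with conditional probability at most $3/20$. The centered indicators form a martingale of variance at most $N/4$. By Chebyshev's inequality, (E3) fails with probability at most $25/N$.

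With probability at least $1-0.02-10/B-25B/N>9/10$, all three events hold in all stages. Assume this, and assume that no stop occurs. By (E1), the squared steps of stages $j,\dots,B-1$ total at most $10^{-4}s_j^2$. This gives (i).

Suppose now that the block is flat, and choose the points $z_j$ by the $(A3')$ part of Lemma 3.1(iii). Let stage $j$ be not small, with $\|u_j-z_j\|\le s_j$. We claim that some sub-block of this stage starts within $s_j/10$ of $z_j$.

Assume the contrary. By (13), the stage stays within $1.5s_j$ of $z_j$, so its diameter is at most $3s_j$. For $k\ge2$, Lemma 3.5 with $\rho=\eta s_j/2$ shows that at most $40K_0/\eta^2=N/4$ sub-blocks are long. Together with (E3), this shows that at least $N/2$ sub-blocks are not flat. The same is true for $k=1$.

All terms $\langle g_n,x_n-z_j\rangle$ are nonnegative, so Lemma 3.2 gives
$$\sum_{n\in I_j}\pi\langle g_n,x_n-z_j\rangle\ge\frac1{20T}\cdot\frac N2\cdot\frac{s_j}{20Q}=\frac{Ns_j}{800QT}.$$
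Each term $\langle g_n,x_n-z_j\rangle$ is the inner product of $\psi_n$ with the same vector $(u_j-z_j,s_j)$, whose norm is at most $2s_j$. Hence (E2) applies even though $z_j$ depends on the future. Using $\sqrt N\ge Q^3\ge3200BQT$, we obtain
$$\sum_{n\in I_j}\xi_n\langle g_n,x_n-z_j\rangle\ge\frac{Ns_j}{800QT}-2B\sqrt Ns_j\ge\frac{Ns_j}{1600QT}.$$
Since $h_n\ge\xi_n\eta s_j/Q$, summing (13) and using (5) gives
$$\|u_j-z_j\|^2\ge KBs_j^2/800-10^{-4}s_j^2>s_j^2 .$$
This contradiction proves the claim.

By the claim and (13), all later points of the block lie within $s_j/9$ of $z_j$. Hence $\|u_{j+1}-z_{j+1}\|\le2s_j/9+\delta\le s_{j+1}$. At a small stage $J$, however, (13) and $\ell_{x_n}(z_J)\ge0$ give
$$\|u_J-z_J\|^2\ge\mu_ks_J\delta/2-10^{-4}s_J^2>s_J^2 .$$
It follows that $\|u_0-z_0\|>s$. Since $z_0$ is within $\delta\le s/2$ of an evaluation point, the block is long. □

**Theorem 3.2** *Assume $(A1)$, $(A2)$ and $(A3')$. Let $\sigma>10\operatorname{dist}(x_0,S_D)$ and $B\ge B_0(d)$. With probability at least $9/10$, Algorithm 3.2 stops within $B^{8^d}$ steps, with an output satisfying (11).*

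*Proof* Apply Lemma 3.6 to the block of level $d$, for which the conditioning on the $\xi_{n,l}$ is vacuous. Suppose that its event occurs without a stop. Then the block is flat, and hence long. But take $u\in S_D$ with $\|x_0-u\|<\sigma/10$. By (13) and Lemma 3.1(ii),
$$\|x_n-x_0\|\le2\|x_0-u\|+\sigma/100<\sigma/2$$
for all $n$. This is a contradiction. □

For unconstrained minimization, Procedure D can be replaced by the normalized gradient itself.

**Corollary 3.1** *Let $f:\mathbb R^d\to\mathbb R$ be quasiconvex, with an $L$-Lipschitz gradient and a minimizer $u$. Let $\sigma>10\|x_0-u\|$ and $B\ge B_0(d)$. Take $h_n$ from (12), and put*

$$x_{n+1}=x_n-h_n\frac{\nabla f(x_n)}{\|\nabla f(x_n)\|}, \tag{16}$$

*with no move if the gradient vanishes. Then $\min_{n<T_d}\|\nabla f(x_n)\|\le L\sigma2^{-B}$ with probability at least $9/10$.*

*Proof* Put $g=\nabla f/\|\nabla f\|$, and call $x$ regular if $\|\nabla f(x)\|>L\delta$. The proof that a stop occurs used only the inequality $\langle g(x),x-u\rangle\ge0$ and the $(A3')$ part of Lemma 3.1(iii). The first holds by quasiconvexity.

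For the second, let $\bar x$ minimize $f$ on a finite set $X$ of regular points, and put $z=\bar x-\delta g(\bar x)$. If $\|p-z\|\le\delta$, then $\|p-\bar x\|^2\le-2\delta\langle g(\bar x),p-\bar x\rangle$. The descent lemma gives
$$f(p)\le f(\bar x)+(\|\nabla f(\bar x)\|-L\delta)\langle g(\bar x),p-\bar x\rangle\le f(\bar x).$$
For $x\in X$ take $p=z+\delta g(x)$. Quasiconvexity gives $\langle g(x),p-x\rangle\le0$, that is, $\langle g(x),x-z\rangle\ge\delta$. □

Finally, the schedules can be made independent of the dimension, the initial distance and the accuracy.

**Corollary 3.2** *For each of the two algorithms there is one infinite sequence of runs, with parameters independent of $d$, $C$, $F$ and $x_0$, that has the following property. The best output $y$ of the first $n$ steps satisfies*
$$r(y)\le\exp\big(-n^{9^{-d}}\big)$$
*for all sufficiently large $n$. This holds for Algorithm 3.1 under $(A1)$, $(A2)$, $(A3)$, and almost surely for Algorithm 3.2 under $(A1)$, $(A2)$, $(A3')$. For $f$ as in Corollary 3.1, the same bound holds almost surely for $\min_{i\le n}\|\nabla f(x_i)\|$ in (16).*

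*Proof* Work in epochs $t=1,2,\dots$. In epoch $t$, consider each $k\le t$ for which $B=\lfloor2^{t/8^k}\rfloor\ge B_0(k)$. Make $t$ independent runs with this $B$ and with the parameters belonging to dimension $k$. Each run has at most $2^t$ steps.

Let the $i$th run overall have $\sigma=2^{i^2}$ and start where the previous run ended. When Procedure D stops, record its output and replace the remaining directions of that run by zero.

The $i$th run belongs to an epoch $t\le i+t_0$, where $t_0$ is an absolute constant. It therefore moves the point by at most $2^{i+t_0+i^2}$. Hence the hypothesis on $\sigma$ holds for all large $i$.

By the end of epoch $t$ there have been at most $t^3$ runs and $t^32^t$ steps. For large $t$, a successful run with $k=d$ gives residual at most
$$(3L+1/\lambda_0)\,2^{\,t^6-\lfloor2^{t/8^d}\rfloor}.$$
In the random case, all $t$ of these runs fail with probability at most $10^{-t}$. By the Borel–Cantelli lemma, almost surely this happens only finitely often. Given $n$, take the largest $t$ with $t^32^t\le n$. Then $2^t=n^{1-o(1)}$, and the bound follows. □

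## 4 Examples

The constants above are too large for meaningful numerical tests. We give instead two examples that delimit the results.

**Example 4.1** *Bounded steps give polynomial complexity.* Let $C=\mathbb R$, $F(x)=2\varepsilon x$ and $x_0=1$. The three algorithms of [3] then all take the form (2). Their steps satisfy $0<\lambda_n\le\Lambda$, where $\Lambda$ is the initial step plus the total permitted increase. If $2\varepsilon\Lambda\le1$, then
$$x_{n+1}\ge y_n\ge(1-2\varepsilon\Lambda)^{n+1}\ge1-2\varepsilon\Lambda(n+1).$$
So $r(y_n)\le\varepsilon$ requires $n+1\ge1/(4\Lambda\varepsilon)$. Both of our theorems give polylogarithmic bounds on this family.

**Example 4.2** *Theorem 3.2 does not extend to monotone mappings.* Let $C=\mathbb R^2$, $F(a,b)=(-b,a)$ and $\|x_0\|=1$. Here $S_D=\{0\}$ and $r(y)=\|y\|$. At a regular point, $g(x)$ is parallel to $F(y(x))$ and hence orthogonal to $y(x)$. Thus $|\langle g(x),x\rangle|\le\delta$, and
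$$\|x-hg(x)\|^2\ge\|x\|^2-\delta^2,\qquad\forall h\in\mathbb R .$$
By Lemma 3.1(i), a stop at $x_n$ requires $\|x_n\|\le(4+1/\lambda_0)\delta$. Every method $x_{n+1}=x_n-h_ng(x_n)$, adaptive or not, therefore needs at least $\delta^{-2}-(4+1/\lambda_0)^2$ steps. Algorithm 3.1 uses the same directions and needs only polylogarithmically many in $1/\delta$.

## 5 Conclusions

For Lipschitz, properly quasimonotone variational inequalities in $\mathbb R^d$ with a dual solution, a preassigned non-monotone combination of normalized Tseng directions makes the best residual decay faster than every power of the iteration count. For cyclically quasimonotone mappings, preassigned random step lengths alone suffice. The exponent $8^d$ has not been optimized, and we do not know whether it can be made polynomial in $d$. We also do not know whether preassigned coefficients can give such rates under $(A1)$ and $(A2)$ alone.
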